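# Ignorable Borrowing of External Controls through Typical Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based borrowing augments a randomized controlled trial (RCT) with the external controls (ECs) that least disturb the trial's outcome model, and then analyzes them as if they had been chosen in advance. We ask when an outcome-dependent selection can be ignored in this way. Keeping the least influential ECs cannot be ignored, because their outcomes repeat the trial's own estimation error. Keeping the ECs of *typical* influence can: the smallest residuals must be discarded along with the largest. For unknown, heteroscedastic, locally symmetric errors, it suffices to place a window of fixed logarithmic width where it retains the most ECs. The usual doubly robust estimator and its uncorrected standard error are then valid. In the Gaussian linear model, we prove a finite-sample guarantee for every rule that decides sequentially when to stop borrowing. We also characterize the ignorable screens for a normal mean, and show that the number of ECs they can supply is governed by the zeros of the Hermite polynomials.

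## 1. Introduction

Small RCTs are often supplemented with controls from registries or earlier studies. Since some of these patients may be unsuitable, recent methods screen them one at a time. Yang et al. (2026) fit an outcome model to the trial controls and rank the ECs by their influence on that fit. The least influential ECs enter a doubly robust estimator, whose limit law and standard error are those of a sample fixed in advance. That sample, however, was chosen for its agreement with the trial.

*This paper asks which outcome-dependent selections of ECs can be ignored in the subsequent analysis. The question has two parts: (a) how to rank the ECs, and (b) how to decide when to stop.*

*For part (a)*, a threshold on influence feeds the trial's error back into the borrowed sample. The feedback equals the density of the log influence score at the threshold. A second, lower threshold at the same density cancels it. This window can be found without estimating a density, by maximizing the number of ECs retained.

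*For part (b)*, we compute the exact conditional law of the pooled estimator in the Gaussian linear model. Under the new ranking it is close to the textbook law, however the analyst uses the ECs already admitted to decide when to stop.

We obtain three main results.

- The uncorrected Wald interval is valid after screening, with unknown error laws and nonparametric outcome models (Theorem 1). Selection consistency is not needed.
- A finite-sample total variation bound holds for all sequential stopping rules (Theorem 2). One such rule also limits the damage from arbitrary ECs.
- For a normal mean, the typical windows are the only ignorable windows (Theorem 3). We also find the sharp order of the number of ECs that can be borrowed ignorably at a given outlier cutoff (Theorem 4).

## 2. Related Work

**Selective Borrowing**: Li et al. (2023) developed efficient estimation under mean exchangeability. Gao et al. (2025) select ECs by the adaptive lasso, Zhu et al. (2025) by conformal $p$-values, and Yang et al. (2026) and Wu et al. (2026) by influence scores. The review of Zhu et al. (2026a) notes the need for valid post-selection inference. Existing guarantees use randomization tests of the sharp null (Zhu et al., 2025), or assume enough separation to recover the unbiased ECs consistently (Gao et al., 2025; Zhu et al., 2026b). Our screens discard a fixed fraction of comparable ECs and still support ordinary intervals.

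**Inference after Trimming**: The closest earlier result is due to Ruppert and Carroll (1980). They showed that least squares after trimming on preliminary residuals inherits the preliminary error; see also He and Portnoy (1992) and Welsh and Ronchetti (2002). Our Lemma 1 is a version of their calculation. Known remedies correct the inference (Chen and Bien, 2020), let the trimming vanish at the model (Gervini and Yohai, 2002), or place the outliers beyond the range of the good errors (Berenguer-Rico et al., 2023). For diagnostic screening, Sarfati and Vilfort (2026) adjust the estimator. We change only the selection. To our knowledge, deleting the smallest residuals for this purpose is new.

**Borrowed Ideas**: Our notion of ignorability is an approximate form of Rubin's (1976). Cancelling the feedback is an instance of Neyman orthogonality (Chernozhukov et al., 2018), whose higher-order form is due to Mackey et al. (2018). Maximizing a window count is modal estimation (Chernoff, 1964; Lee, 1989). Our Gaussian window is the acceptance region of the unbiased test for a normal variance (see Tate and Klett, 1959). When the order of the observations is fixed in advance, stopping on their contrasts is harmless by Basu's (1955) theorem. Here the order depends on the outcomes.

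Sections 3 and 4 set up the problem. Sections 5 and 6 treat parts (a) and (b), and Section 7 gives the converse results. Section 8 contains an example, and Section 9 discusses limitations. All proofs are in the Supplementary Material.

## 3. Preliminaries

### 3.1. Notation and Setup

The trial $\mathcal R$ consists of $N_{\mathcal R}$ i.i.d. units $(X_i,A_i,Y_i)$, randomized with known propensity score $e_1(x)$. Its $n$ controls form the set $\mathcal C$. Let $\mu_a(x)$ be the trial regression function in arm $a$. The target is the trial average $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. The set $\mathcal E$ contains $N$ i.i.d. ECs, independent of the trial.

The two covariate laws are $P_{\mathcal R}$ and $P_{\mathcal E}$, and $\|\cdot\|$ is the norm of $L_2(P_{\mathcal R}+P_{\mathcal E})$. Throughout, $Z$ is standard normal with density $\varphi$, and $\mathrm{He}_k$ are the monic Hermite polynomials orthogonal under $\varphi$.

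Let $\hat\mu_0$ be fitted on the trial alone, and write
$$\Delta=\hat\mu_0-\mu_0,\qquad \varepsilon_j=Y_j-\mu_0(X_j),\qquad r_j=Y_j-\hat\mu_0(X_j)=\varepsilon_j-\Delta(X_j).$$
For a model $\mu_0(x;\theta)$ fitted by least squares with Hessian $H$, the influence score of Yang et al. (2026) factorizes as
$$\mathcal{IF}(X_j,Y_j)=|r_j|\,w(X_j),\qquad w(x)=4\sum_{i\in\mathcal C}\big|r_i\,\nabla_\theta\mu_0(X_i;\hat\theta)^\top H^{-1}\nabla_\theta\mu_0(x;\hat\theta)\big|.$$
At each $x$ with $w(x)>0$, thresholds on influence are therefore thresholds on $|r|$. We work with the latter.

### 3.2. The Uncorrected Analysis

Let $\hat m_0,\hat m_1$ be fitted outcome models and $\hat\pi$ a fitted sampling score, and put $\hat v=\hat\pi/(1-e_1\hat\pi)$. Given a borrowed set $\mathcal S$, the estimator of Yang et al. (2026) is
$$\hat\tau_{\mathcal S}=\frac1{N_{\mathcal R}}\Big[\sum_{i\in\mathcal R}\hat\psi_i-\sum_{j\in\mathcal S}\hat v(X_j)\{Y_j-\hat m_0(X_j)\}\Big],$$
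where
$$\hat\psi=\hat m_1-\hat m_0+\frac{A(Y-\hat m_1)}{e_1}-(1-A)\hat v\,(Y-\hat m_0).$$
The influence-function variance estimate, which ignores the selection, is
$$\widehat{\mathrm{se}}^2=\frac1{N_{\mathcal R}^2}\Big[\sum_{i\in\mathcal R}(\hat\psi_i-\hat\tau_{\mathcal S})^2+\sum_{j\in\mathcal S}\hat v(X_j)^2\{Y_j-\hat m_0(X_j)\}^2\Big].$$

## 4. Motivation

The part of a distribution inside a bounded range does not determine its mean. A method that discards outliers therefore needs some restriction on shape.

**Assumption 1 (Local symmetry).** There are constants $0<M<M_1$ such that, given $X=x$, the EC error $\varepsilon$ has an even density $f(\cdot\mid x)$ on $(-M_1,M_1)$. This density and its first two derivatives are bounded there, uniformly in $x$.

Nothing is assumed outside this interval. The pool may contain one-sided gross outliers, ECs with symmetric individual biases, and ECs with inflated variance.

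A *screen* is a measurable family of symmetric sets $B(x)\subset[-M,M]$. It retains EC $j$ when $r_j\in B(X_j)$. Define its *feedback coefficient* by
$$\lambda_B(x)=\frac{d}{ds}\,\mathbb P\{\varepsilon\in sB(x)\mid X=x\}\Big|_{s=1}=\int_{B(x)}\partial_r\{rf(r\mid x)\}\,dr. \tag{1}$$

**Lemma 1.** Under Assumption 1, there is a constant $C$ such that, for every screen, every $x$ and every real $t$,
$$\big|\mathbb E[\varepsilon\,\mathbf 1\{\varepsilon-t\in B(x)\}\mid x]-\lambda_B(x)\,t\big|\le Ct^2,$$
$$\big|\mathbb P\{\varepsilon-t\in B(x)\mid x\}-\mathbb P\{\varepsilon\in B(x)\mid x\}\big|\le Ct^2.$$

Taking $t=\Delta(x)$ shows that the retained errors repeat part of the trial's error. Summed over $N\asymp n$ ECs, this term is as large as the sampling noise, even for a parametric fit.

For a small-influence screen $\{|r|\le u\}$, the coefficient is $2uf(u\mid x)$. It is positive wherever the density is. For a window $\{\ell\le|r|\le u\}$, it is
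$$\lambda_B(x)=2uf(u\mid x)-2\ell f(\ell\mid x).$$
The two terms are the density of $\log|\varepsilon|$ at the two endpoints, and they can be made equal.

## 5. Ignorable Sample Borrowing Framework

### 5.1. Locating the Window

By (1), the feedback vanishes when a small dilation of the screen leaves the expected number of borrowed ECs unchanged to first order. This suggests maximizing that number.

Fix $\rho\in(0,1)$, which controls how much is borrowed, and set
$$W(u)=\{r:\rho u\le|r|\le u\},\qquad p(u,x)=\mathbb P\{\varepsilon\in W(u)\mid X=x\}.$$

**Assumption 2 (A most populated window).** For almost every $x$, the function $p(\cdot,x)$ has a unique maximizer $u^*(x)$ on $[0,M_1)$, and $u^*(x)\le M$.

Write $p^*(x)=p(u^*(x),x)$. The *shortfall* of a function $u(\cdot)$ with values in $[0,M]$ is the fraction of the pool that it forgoes:
$$L(u)=\int\{p^*(x)-p(u(x),x)\}\,dP_{\mathcal E}(x).$$

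> **Algorithm 1. Typical-Influence Borrowing**
>
> **Step 1:** Fit $\hat\mu_0$ on the trial and compute the EC residuals.
>
> **Step 2:** Split the ECs into two halves. On each half, learn a function $\hat u$ with values in $[0,M]$ that makes $\sum_j\mathbf 1\{r_j\in W(\hat u(X_j))\}$ large.
>
> **Step 3:** Screen each half with the window learned on the other.
>
> **Return:** The retained set $\hat{\mathcal S}$, the estimate $\hat\tau_{\hat{\mathcal S}}$ and the uncorrected $\widehat{\mathrm{se}}$.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold.

(a) For all $u\in[0,M]$ and almost every $x$, we have $\lambda_{W(u)}(x)^2\le C\{p^*(x)-p(u,x)\}$.

(b) If Step 2 maximizes the count over a VC-subgraph class $\mathcal U$ of index $V$, then
$$L(\hat u)\le\inf_{u\in\mathcal U}L(u)+O_{\mathbb P}\big(\sqrt{V/N}+\|\Delta\|^2\big).$$

### 5.2. Validity of the Uncorrected Analysis

Define the oracle set $\mathcal S^\circ=\{j:\varepsilon_j\in W(u^*(X_j))\}$. Its members are independent of the trial and have conditional mean $\mu_0(X)$. Let $\pi$ be the sampling score in $\mathcal R\cup\mathcal S^\circ$, and put $v=\pi/(1-e_1\pi)$. Then
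$$v\,\{(1-e_1)\,dP_{\mathcal R}+(N/N_{\mathcal R})\,p^*\,dP_{\mathcal E}\}=dP_{\mathcal R}. \tag{2}$$
Let $\psi$ denote $\hat\psi$ evaluated at $(\mu_0,\mu_1,v)$. Let $\hat L$ be the sum of the shortfalls of the two learned windows.

**Condition 1.** The ratio $N/N_{\mathcal R}$ is fixed, $e_1$ is bounded away from 0 and 1, the trial outcome has finite variance, and $\mathrm{Var}(\psi)>0$. The estimates $(\hat m_0,\hat m_1,\hat v)$ converge in probability to $(\mu_0,\mu_1,v)$ in $\|\cdot\|$. They and their limits lie in a fixed, uniformly bounded, pointwise measurable class with finite uniform entropy integral. Finally, $\hat L=o_{\mathbb P}(1)$ and
$$\|\hat m_0-\mu_0\|\,\|\hat v-v\|+\big(\|\hat m_0-\mu_0\|+\|\Delta\|\big)\hat L^{1/2}+\|\Delta\|^2=o_{\mathbb P}(N^{-1/2}).$$

**Theorem 1 (Ignorability).** Under Assumptions 1 and 2 and Condition 1,
$$\hat\tau_{\hat{\mathcal S}}-\tau=\frac1{N_{\mathcal R}}\Big\{\sum_{i\in\mathcal R}(\psi_i-\tau)-\sum_{j\in\mathcal S^\circ}v(X_j)\varepsilon_j\Big\}+o_{\mathbb P}(N^{-1/2}),$$
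and $(\hat\tau_{\hat{\mathcal S}}-\tau)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1)$.

The first product in Condition 1 is the usual doubly robust remainder. The other two terms are negligible in two common situations.

- If the EC errors are independent of $X$, a constant window suffices. By Lemma 2(b), the outcome models then need only the familiar rate $o_{\mathbb P}(N^{-1/4})$.
- If the outcome models converge at the parametric rate, any learner with $\hat L=o_{\mathbb P}(1)$ suffices. The error law may then vary freely with $x$, subject to Assumptions 1 and 2.

## 6. Choosing the Number of Borrowed ECs

Theorem 1 fixes $\rho$ in advance. In the Gaussian linear model, the amount borrowed may also depend on the data.

**Assumption 3 (Gaussian linear model).** The covariates $x_i\in\mathbb R^d$ are fixed. Trial controls and ECs satisfy $Y_i=x_i^\top\theta+\sigma Z_i$ with independent standard normal $Z_i$. Moreover, $n>d$ and $G=\sum_{\mathcal C}x_ix_i^\top$ is invertible.

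Let $\hat\theta$ and $\hat\sigma^2$ be the least squares estimate and unbiased variance estimate from $\mathcal C$. Let $\hat\theta_{\mathcal S}$ be the least squares estimate from $\mathcal C\cup\mathcal S$, and put
$$G_{\mathcal S}=G+\sum_{j\in\mathcal S}x_jx_j^\top,\qquad h_j=x_j^\top G^{-1}x_j,\qquad \Lambda=\lambda_{\max}\Big(G_{\mathcal S}^{-1}\sum_{j\in\mathcal E}x_jx_j^\top\Big).$$

### 6.1. Forward Rules

A *ranking* assigns scores $T_j(r_j)\in[0,\infty]$. The functions $T_j$ may depend on the covariates and the trial-control residuals. We require $\{r:T_j(r)>c\}$ to have positive measure for every finite $c$.

Let $\mathcal F_c$ be generated by the trial-control residuals and by the labels and residuals of the ECs with score at most $c$. A *forward rule* is a finite stopping time $\hat c$ of this filtration. It borrows $\mathcal S=\{j:T_j(r_j)\le\hat c\}$.

Fixed thresholds and top-$k$ rules are forward rules. So is stopping when the pooled fit first moves too far from the trial fit.

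For a prespecified $\mathcal S$, the pivot $U=G_{\mathcal S}^{1/2}(\hat\theta_{\mathcal S}-\theta)/\sigma$ is standard normal and independent of the pooled residuals. We measure the departure from this property by
$$\mathfrak D=\mathbb E\,d_{\mathrm{TV}}\big\{\mathrm{Law}(U\mid\mathcal F_{\hat c}),\ \mathcal N(0,I_d)\big\}.$$
We call the selection *ignorable* if $\mathfrak D\to0$. Every $t$ or $F$ confidence set built from $\hat\theta_{\mathcal S}$, $G_{\mathcal S}$ and $\hat\sigma$ has coverage within $\mathfrak D$ of its nominal level.

Define the rejection probability $Q_{j,c}(t)=\mathbb P_Z\{T_j(\sigma(Z-t))>c\}$, and let $t_j=x_j^\top(\hat\theta-\theta)/\sigma$.

**Lemma 3.** Under Assumption 3, every ranking and every forward rule satisfy
$$\mathfrak D^2\le\frac\pi8\,\mathbb E(\Lambda)\sum_{j\in\mathcal E}\mathbb E\,\sup_c\frac{Q_{j,c}'(t_j)^2}{Q_{j,c}(t_j)}.$$

### 6.2. The Typicality Ranking

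Define the *typicality score*
$$T(r)=\frac{r^2}{\hat\sigma^2}-1-\log\frac{r^2}{\hat\sigma^2}. \tag{3}$$
Its sublevel sets are the *typical windows* $\{\ell\le|r|/\hat\sigma\le u\}$ with $\ell\varphi(\ell)=u\varphi(u)$. For normal errors with known scale, these are the most populated windows of Section 5. The ranking starts one standard deviation from the fit and moves inward and outward together.

**Theorem 2 (Finite-sample ignorability).** Under Assumption 3, rank the ECs by (3). There is a universal constant $C$ such that every forward rule satisfies
$$\mathfrak D^2\le C\,\mathbb E(\Lambda)\sum_{j\in\mathcal E}\Big(h_j^3+\frac{h_j}{n-d}\Big).$$
The second summand is absent if the true $\sigma$ is used in (3).

For example, suppose that $N\asymp n$, $\max_jh_j=O(d/n)$ and $\mathbb E(\Lambda)=O(1)$. Then the selection is ignorable whenever $d=o(n^{2/3})$.

The freedom to stop can be used for protection. Write $\|b\|_G^2=b^\top Gb$ and $h=\max_jh_j$.

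**Corollary 1 (Bounded damage).** Fix $\eta>0$ and $u>1$. Admit the ECs of the typical window with upper endpoint $u$ one at a time, in the order given by (3). Stop once $\|\hat\theta_{\mathcal S}-\hat\theta\|_G\ge\eta\hat\sigma$, keeping the EC that caused the crossing. Under Assumption 3, Theorem 2 applies to this rule. For arbitrary EC outcomes,
$$\|\hat\theta_{\mathcal S}-\hat\theta\|_G\le\hat\sigma\,(\eta+u\sqrt h+\eta h).$$

Thus, when the leverages are small, no external data set can move any contrast by much more than $\eta$ trial standard errors.

## 7. Limits of Ignorable Borrowing

For the converse results, take Assumption 3 with an intercept only and $\sigma=1$ known. A Borel set $B$ borrows $\mathcal S=\{j:r_j\in B\}$. This is the forward rule with $\hat c=0$, where $T=0$ on $B$ and $T=\infty$ elsewhere.

Put $p=\mathbb P(Z\in B)$ and $\lambda=\mathbb E\{(1-Z^2)\mathbf 1_B(Z)\}$, which agrees with (1). For $0<p<1$, let $q$ be the least positive integer with
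$$\mathbb E(Z^q\mid Z\in B)\ne\mathbb E(Z^q).$$
It is finite because the normal law is determined by its moments.

**Theorem 3 (Characterization).** Fix a symmetric $B$ with $0<p<1$, and let $n\to\infty$ with $\liminf N/n>0$.

(a) The selection is ignorable if and only if $N=o(n^{q-1})$. For $N\asymp n$, this means exactly that $\mathbb E(Z^2\mid Z\in B)=1$.

(b) If $N/n\to\kappa<\infty$, then
$$U\xrightarrow{d}\mathcal N\Big(0,\ 1+\frac{\kappa\lambda(1+\kappa\lambda)}{1+\kappa p}\Big).$$

(c) For $N\asymp n$, the typical windows are the only ignorable sets of the form $\{\ell\le|r|\le u\}$. Each has the largest $p$ among the ignorable symmetric subsets of $[-u,u]$.

A small-influence screen has $\lambda>0$, so by (b) its uncorrected interval always undercovers.

Larger pools can be handled by matching more moments, but the outlier cutoff limits how many can be matched. Let $z_m$ be the largest zero of $\mathrm{He}_m$, so that
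$$z_1=0,\qquad z_2=1,\qquad z_3=\sqrt3,\qquad z_4\approx2.33,\qquad z_5\approx2.86.$$

**Theorem 4 (Borrowing capacity).** Suppose that $z_m<M<z_{m+1}$.

(a) Some fixed symmetric $B\subset[-M,M]$ with $p>0$ is ignorable whenever $N=o(n^{2m-1})$.

(b) Let $B_n\subset[-M,M]$ be arbitrary Borel sets. If $N\,\mathbb P(Z\in B_n)/n^{2m-1}\to\infty$, then $|U|\to\infty$ in probability, and $\mathfrak D\to1$.

The capacity is therefore of order $n^{2m-1}$. Its exponent jumps from 1 to 3 when the cutoff passes one standard deviation, and to 5 when it passes $\sqrt3$.

## 8. Borrowing Behavior Analysis

**Example 1.** Take $n=100$ and $N=1000$, the control sample sizes in the simulations of Yang et al. (2026), in the model of Section 7. Table 1 evaluates the limit in Theorem 3(b); it is not a simulation. The *worth* of a selection is the number of additional trial controls that would give the same variance for the control mean.

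**Table 1.** Small versus typical influence.

| Rule | Retained residuals | Borrowed | Worth | Coverage of the 95% interval |
|---|---|---|---|---|
| Small influence | $\lvert r\rvert\le0.52$ | 400 | 14 | 65% |
| Typical influence | $0.61\le\lvert r\rvert\le1.46$ | 400 | 400 | 95% |
| Small influence | $\lvert r\rvert\le2$ | 954 | 540 | 87% |
| Typical influence | $0.28\le\lvert r\rvert\le2$ | 733 | 733 | 95% |

The last two rules reject the same outliers. Also deleting the roughly 220 ECs that look most comparable restores coverage and lowers the true variance.

## 9. Conclusion

Outcome-dependent borrowing can be compatible with an unchanged analysis. The screen should keep the ECs of typical influence, and the decision to stop should use only the ECs already admitted.

This has a price. Under a small common drift $b$ in the EC outcomes, Lemma 1 gives a mean retained error of $b+(\lambda/p)(\Delta-b)$ to first order. The fraction of drift that a screen removes is exactly the fraction of trial error that it repeats. An ignorable screen therefore passes small drifts through. We claim no coverage under such drifts (see Kopp-Schneider et al., 2020, for the general obstacle), and Corollary 1 only bounds their effect.

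Theorem 1 needs local symmetry, and Theorem 2 needs Gaussian errors. Neither covers the global minimization of estimated MSE used by Yang et al. (2026), which inspects ECs that are later rejected.

---

# Supplementary Material

## S1. Technical Proofs

### S1.1. Proof of Lemma 1

Fix $x$ and write $g(r)=rf(r\mid x)$. For $|t|<M_1-M$, the shifted expectation equals $\int_Bg(r+t)\,dr$, and the shifted probability equals $\int_Bf(r+t\mid x)\,dr$. Since $B$ is symmetric and $g$ and $f'$ are odd, $\int_Bg=\int_Bf'=0$. Both claims follow from Taylor's theorem, because $g''$ and $f''$ are bounded.

For $|t|\ge M_1-M$, the two left sides are at most $M+C|t|$ and $1$. Each is bounded by a constant multiple of $t^2$. $\square$

### S1.2. Proof of Lemma 2

(a) Put $\eta=\min\{1,(M_1-M)/(2M)\}$ and $\lambda=\lambda_{W(u)}(x)$. On $|s-1|\le\eta$, the function $s\mapsto p(su,x)$ has second derivative bounded by a constant $C_0$. Its derivative at $s=1$ is $\lambda$. Since $\lambda$ is uniformly bounded, we may enlarge $C_0$ so that $|\lambda|\le C_0\eta$. Evaluating at $s=1+\lambda/C_0$ gives
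$$p^*(x)\ge p(u,x)+\lambda^2/(2C_0).$$

(b) Condition on the trial. The window indicator is
$$\mathbf 1\{|r|\le u(x)\}-\mathbf 1\{|r|<\rho u(x)\},$$
and each term ranges over a VC class of index $O(V)$. The empirical acceptance rate is therefore within $O_{\mathbb P}(\sqrt{V/N})$ of its expectation, uniformly over $\mathcal U$. By Lemma 1, that expectation is within $C\|\Delta\|^2$ of $\int p(u(x),x)\,dP_{\mathcal E}$. Comparing $\hat u$ with any $u\in\mathcal U$ proves the claim. $\square$

### S1.3. Proof of Theorem 1

Consider one half of the ECs, and condition on the trial and the other half. Let $\mathbb E_*$ denote expectation over a new EC, and write
$$I=\mathbf 1\{r\in W(\hat u(X))\},\qquad I^\circ=\mathbf 1\{\varepsilon\in W(u^*(X))\}.$$

*First*, we show that
$$\mathbb E_*\{(1+\varepsilon^2)|I-I^\circ|\}=o_{\mathbb P}(1). \tag{S1}$$
For $\eta>0$, let $\gamma_\eta(x)$ be the infimum of $p^*(x)-p(u,x)$ over $u\in[0,M]$ with $|u-u^*(x)|\ge\eta$. It is positive almost everywhere, by continuity and uniqueness. For every $c>0$,
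$$P_{\mathcal E}(|\hat u-u^*|\ge\eta)\le P_{\mathcal E}(\gamma_\eta<c)+\hat L/c.$$
Hence $\hat u\to u^*$ in measure, in probability.

If $I\ne I^\circ$, then $|\varepsilon|$ lies within $|\Delta|+|\hat u-u^*|$ of $u^*$ or of $\rho u^*$. The density is bounded near these points, so $\mathbb E_*|I-I^\circ|=o_{\mathbb P}(1)$. On the same event $|\varepsilon|\le M+|\Delta|$, which gives (S1).

*Second*, we replace $\hat{\mathcal S}$ by $\mathcal S^\circ$, keeping the fitted nuisance functions. For $\tilde v,\tilde m$ in the class of Condition 1, put
$$F_{\tilde v,\tilde m}=(I-I^\circ)\,\tilde v(X)\{\varepsilon-(\tilde m-\mu_0)(X)\}.$$
These functions have envelope $C(1+|\varepsilon|)|I-I^\circ|$. Their uniform entropy integral relative to this envelope is bounded by a constant that does not depend on the data.

The expected supremum of an empirical process is at most a constant times its uniform entropy integral times the $L_2$ norm of its envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). By (S1), the centered sums of $F_{\tilde v,\tilde m}$ are thus uniformly $o_{\mathbb P}(\sqrt N)$.

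It remains to bound the means. Symmetry gives $\mathbb E_*(\varepsilon I^\circ\mid X)=0$. Put $D(x)=p^*(x)-p(\hat u(x),x)\in[0,1]$. Lemmas 1 and 2(a) give
$$|\mathbb E_*(\varepsilon I\mid X)|\le C(D^{1/2}|\Delta|+\Delta^2),\qquad |\mathbb E_*(I-I^\circ\mid X)|\le D+C\Delta^2.$$
Since $\mathbb E_*D^2\le\mathbb E_*D\le\hat L$, the Cauchy–Schwarz inequality yields
$$|\mathbb E_*F_{\tilde v,\tilde m}|\le C\big\{(\|\Delta\|+\|\tilde m-\mu_0\|)\hat L^{1/2}+\|\Delta\|^2\big\}.$$
At $(\hat v,\hat m_0)$ this is $o_{\mathbb P}(N^{-1/2})$. Summing over both halves gives $\hat\tau_{\hat{\mathcal S}}-\hat\tau_{\mathcal S^\circ}=o_{\mathbb P}(N^{-1/2})$.

*Third*, we replace the nuisance estimates in $\hat\tau_{\mathcal S^\circ}$ by their limits. The summands range over Donsker classes and converge in $L_2$. The centered sums therefore change by $o_{\mathbb P}(\sqrt N)$. By (2), and because $e_1$ is known, the mean of the estimator at fixed nuisance functions $(\tilde m_0,\tilde m_1,\tilde v)$ is
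$$\tau+\int(\tilde m_0-\mu_0)(\tilde v-v)\,\{(1-e_1)\,dP_{\mathcal R}+(N/N_{\mathcal R})p^*\,dP_{\mathcal E}\}.$$
At the fitted functions, the integral is $o_{\mathbb P}(N^{-1/2})$. This proves the expansion.

*Finally*, the leading term consists of two independent sums of centered i.i.d. variables, so the central limit theorem applies. Replacing $\hat{\mathcal S}$ by $\mathcal S^\circ$ changes $N_{\mathcal R}\widehat{\mathrm{se}}^2$ by $o_{\mathbb P}(1)$, by (S1). The uniform law of large numbers and nuisance consistency then give
$$N_{\mathcal R}\widehat{\mathrm{se}}^2\xrightarrow{\mathbb P}\mathrm{Var}(\psi)+(N/N_{\mathcal R})\,\mathbb E(v^2\varepsilon^2I^\circ).$$
This is the asymptotic variance of $\sqrt{N_{\mathcal R}}(\hat\tau_{\hat{\mathcal S}}-\tau)$. $\square$

### S1.4. Proof of Lemma 3

Rescale so that $\sigma=1$. The error $\delta=\hat\theta-\theta$ has law $\mathcal N(0,G^{-1})$ and is independent of the trial-control residuals. Given both, the $r_j$ are independent $\mathcal N(-t_j,1)$, where $t_j=x_j^\top\delta$.

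*First*, we compute the conditional law of $U$. The likelihood ratio of $\delta$ to $0$ on $\mathcal F_c$ is
$$\prod_{j:\,T_j\le c}\frac{\varphi(r_j+t_j)}{\varphi(r_j)}\ \prod_{j:\,T_j>c}\frac{Q_{j,c}(t_j)}{Q_{j,c}(0)}.$$
Under $\delta=0$, this is the conditional expectation of the full likelihood ratio. It is thus a uniformly integrable, right-continuous martingale in $c$. By optional stopping, the same formula holds on $\mathcal F_{\hat c}$.

Bayes' formula shows that the density of $\delta$ given $\mathcal F_{\hat c}$ is proportional to
$$\exp\Big\{-\tfrac12\delta^\top G\delta-\tfrac12\sum_{j\in\mathcal S}(r_j+x_j^\top\delta)^2\Big\}\prod_{j\notin\mathcal S}Q_{j,\hat c}(x_j^\top\delta).$$
The vector $b=\hat\theta_{\mathcal S}-\hat\theta=G_{\mathcal S}^{-1}\sum_{\mathcal S}x_jr_j$ is $\mathcal F_{\hat c}$-measurable, and $U=G_{\mathcal S}^{1/2}(\delta+b)$. After completing the square, the conditional density of $U$ relative to $\mathcal N(0,I_d)$ is
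$$g(y)\ \propto\ \prod_{j\notin\mathcal S}Q_{j,\hat c}\big\{x_j^\top(G_{\mathcal S}^{-1/2}y-b)\big\}.$$

*Second*, we bound its distance from the normal law. For smooth $g$ and $\mathbf Z\sim\mathcal N(0,I_d)$, the Gaussian $L_1$ Poincaré inequality (Pisier, 1986) states that
$$\mathbb E|g(\mathbf Z)-\mathbb Eg(\mathbf Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla g(\mathbf Z)|.$$
Applying it conditionally gives $\mathfrak D\le\sqrt{\pi/8}\,\mathbb E|\nabla\log g(U)|$. Moreover,
$$|\nabla\log g(U)|^2=\Big|G_{\mathcal S}^{-1/2}\sum_{j\notin\mathcal S}x_j\frac{Q_{j,\hat c}'(t_j)}{Q_{j,\hat c}(t_j)}\Big|^2\le\Lambda\sum_{j\in\mathcal E}\frac{\mathbf 1\{T_j>\hat c\}}{Q_{j,\hat c}(t_j)}\,\sup_c\frac{Q_{j,c}'(t_j)^2}{Q_{j,c}(t_j)}.$$

*Finally*, condition on all trial data. The process $\mathbf 1\{T_j>c\}/Q_{j,c}(t_j)$ is then a nonnegative right-continuous martingale with mean one. Its expectation at $\hat c$ is at most one, and the supremum in the last display is fixed by the conditioning. The Cauchy–Schwarz inequality completes the proof. $\square$

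### S1.5. Proofs of Theorem 2 and Corollary 1

Take $\sigma=1$ and write $s=\hat\sigma$. At any level $c$, the retained set is $sB$, where $B=\{\ell\le|z|\le u\}$ and $\ell\varphi(\ell)=u\varphi(u)$. The rejection probability $Q(t)=\mathbb P_Z(Z-t\notin sB)$ is even. Differentiation and the Cauchy–Schwarz inequality give
$$Q^{(k)}(t)=(-1)^k\,\mathbb E[\mathrm{He}_k(Z)\mathbf 1\{Z-t\notin sB\}],\qquad Q^{(k)}(t)^2\le k!\,Q(t). \tag{S2}$$
By symmetry, $Q(t)=e^{-t^2/2}\,\mathbb E[\cosh(tZ)\mathbf 1\{Z\notin sB\}]$. Hence
$$Q(t')\le e^{1/2}Q(t)\qquad\text{for }|t'|\le|t|\le1. \tag{S3}$$

We claim that, with $C$ universal,
$$Q''(0)^2\le C(s-1)^2Q(0). \tag{S4}$$
For $|s-1|>0.1$, this follows from (S2). Otherwise, put $k_s(z)=(s^2z^2-1)s\varphi(sz)$. Since $(z\varphi)'=-k_1$,
$$\int_{B^c}k_1=2\{u\varphi(u)-\ell\varphi(\ell)\}=0.$$
It follows that $Q''(0)=\int_{B^c}(k_s-k_1)$, while $Q(0)=\int_{B^c}s\varphi(sz)\,dz$. Therefore
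$$Q''(0)^2\le Q(0)\int_{\mathbb R}\frac{(k_s-k_1)^2}{s\varphi(sz)}\,dz.$$
The mean value theorem gives $|k_s-k_1|\le C|s-1|(1+z^4)e^{-0.81z^2/2}$. The denominator is at least a constant times $e^{-1.21z^2/2}$. The integral is thus at most $C(s-1)^2$, which proves (S4).

Since $Q$ is even, $Q'(t)=Q''(0)t+Q^{(4)}(t')t^3/6$ for some $|t'|\le|t|$. For $|t|\le1$, (S2)–(S4) now give
$$\frac{Q'(t)^2}{Q(t)}\le C\{(s-1)^2t^2+t^6\},$$
uniformly in $c$. The same bound holds for $|t|>1$, since the left side is at most one by (S2).

Finally, $t_j\sim\mathcal N(0,h_j)$ is independent of $s$, and
$$\mathbb E(s-1)^2\le\mathbb E(s^2-1)^2=\frac2{n-d}.$$
Lemma 3 gives Theorem 2. When the true $\sigma$ is used, $s=1$ and the second summand disappears.

For Corollary 1, ties have probability zero under Assumption 3, so the rule is a forward rule. Now let the EC outcomes be arbitrary. The bound is trivial if $\mathcal S$ is empty. Otherwise, let $j$ be the last EC admitted and put $\mathcal S'=\mathcal S\setminus\{j\}$. Then $\|\hat\theta_{\mathcal S'}-\hat\theta\|_G<\eta\hat\sigma$, and
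$$\hat\theta_{\mathcal S}-\hat\theta_{\mathcal S'}=G_{\mathcal S}^{-1}x_j\{r_j-x_j^\top(\hat\theta_{\mathcal S'}-\hat\theta)\}.$$
Here $\|G_{\mathcal S}^{-1}x_j\|_G\le\sqrt h$, and the term in braces is at most $\hat\sigma(u+\eta\sqrt h)$ in absolute value. The triangle inequality gives the bound. $\square$

### S1.6. Proof of Theorem 3

Let $Q(t)=\mathbb P(Z-t\notin B)$, $K=|\mathcal S|$ and $\delta=\hat\theta-\theta\sim\mathcal N(0,1/n)$. The relations (S2) hold for any Borel set. They give $Q''(0)=\lambda$ and
$$Q'(t)=a\,t^{q-1}\{1+o(1)\}\quad\text{as }t\to0,\qquad a\ne0.$$
By symmetry $q$ is even, and $q\ge4$ exactly when $\lambda=0$.

*Sufficiency in (a).* The function $Q$ is bounded away from zero on $[-1,1]$, and $Q'^2/Q\le1$ everywhere. Hence $Q'(t)^2/Q(t)\le Ct^{2q-2}$.

Given $\delta$, the count $K$ is binomial with success probability $1-Q(\delta)\ge pe^{-\delta^2/2}$. For $n\ge2$, it follows that
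$$\mathbb E(\Lambda)=\mathbb E\frac N{n+K}\le\frac{\mathbb E\,e^{\delta^2/2}}p\le\frac{\sqrt2}p.$$
Lemma 3 gives $\mathfrak D^2\le CN/n^{q-1}$.

*Part (b).* Given $\delta$, the variables $\varepsilon_j\mathbf 1\{r_j\in B\}$ are i.i.d. with mean $Q'(\delta)$ and bounded fourth moments. Their variance tends to $p-\lambda$ as $\delta\to0$. By the conditional central limit theorem,
$$\sqrt{n+K}\,U=n\delta+NQ'(\delta)+\sqrt{N(p-\lambda)}\;\zeta_n, \tag{S5}$$
where $(\sqrt n\delta,\zeta_n)$ converges to a pair $(Z_1,Z_2)$ of independent standard normal variables. Also $K/N\to p$ in probability. If $N/n\to\kappa$, then $U$ has a centered normal limit with variance
$$V=\frac{(1+\kappa\lambda)^2+\kappa(p-\lambda)}{1+\kappa p}=1+\frac{\kappa\lambda(1+\kappa\lambda)}{1+\kappa p}.$$

*Necessity in (a).* Suppose that $N/n^{q-1}\to\gamma\in(0,\infty]$ along a subsequence. There are three cases.

- If $\gamma=\infty$, then (S5) gives $|U|\to\infty$ in probability.
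- If $\gamma<\infty$ and $q\ge4$, then $U$ converges in law to $Z_2+a\sqrt{\gamma/p}\,Z_1^{q-1}$. This limit has variance greater than one.
- If $\gamma<\infty$ and $q=2$, consider the $\mathcal F_0$-measurable statistic $\sqrt{n+K}(\hat\theta_{\mathcal S}-\hat\theta)=U-\sqrt{n+K}\,\delta$. It has a joint normal limit with $U$, with covariance $V-(1+\gamma\lambda)$. Ignorability would force $V=1$ and zero covariance. This would give $\lambda=0$, contradicting $q=2$.

In each case, $\mathfrak D$ does not tend to zero.

*Part (c).* A window has $\lambda=2\{u\varphi(u)-\ell\varphi(\ell)\}$, which gives the first claim. Let $W$ be a typical window, so that $\ell<1<u$. For any $B\subset[-u,u]$ with $\lambda=0$,
$$(1-\ell^2)\,\mathbb P(Z\in B)=\mathbb E\{(Z^2-\ell^2)\mathbf 1_B\}\le\mathbb E\{(Z^2-\ell^2)\mathbf 1_W\}=(1-\ell^2)\,\mathbb P(Z\in W).$$
This gives the second claim. $\square$

### S1.7. Proof of Theorem 4

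(a) Gauss–Hermite quadrature (Szegő, 1975, Section 3.4) assigns positive weights $\omega_i$ to the $m$ zeros $\xi_i$ of $\mathrm{He}_m$ so that $\sum_i\omega_i\xi_i^k=\mathbb EZ^k$ for $0\le k\le2m-1$. With $g_k(z)=z^k\varphi(z)$, define
$$\Psi_k(\eta,x,y)=\sum_{i=1}^my_i\int_{-1/2}^{1/2}g_k(x_i+\eta y_it)\,dt,\qquad 0\le k\le2m-1.$$
The equations $\Psi_k=\mathbb EZ^k$ hold at $\eta=0$, $x_i=\xi_i$ and $y_i=\omega_i/\varphi(\xi_i)$. In the coordinates $(x_i,\,y_i\varphi(x_i))$, the Jacobian there is a confluent Vandermonde matrix with some columns multiplied by the $\omega_i$. It is nonsingular.

The implicit function theorem gives a solution for all small $\eta>0$. Local uniqueness makes this solution symmetric under reflection. For small $\eta$, the intervals $[x_i-\eta y_i/2,\ x_i+\eta y_i/2]$ are disjoint and lie in $[-M,M]$. Their union $B$ satisfies $\mathbb E(Z^k\mathbf 1_B)=\eta\,\mathbb EZ^k$ for $0\le k\le2m-1$. Hence $p=\eta$ and $q\ge2m$. The bound $\mathfrak D^2\le CN/n^{q-1}$ from Section S1.6 proves (a).

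(b) *First*, no probability law on $[-M,M]$ shares the first $2m$ moments of $Z$. To see this, let
$$P(z)=\frac{\mathrm{He}_{m+1}(z)}{z^2-z_{m+1}^2},$$
a polynomial of degree $m-1$. Orthogonality gives $\mathbb E\{(Z^2-z_{m+1}^2)P(Z)^2\}=0$. The polynomial $(M^2-z^2)P(z)^2$ has degree $2m$ and is nonnegative on $[-M,M]$. Its normal expectation is $(M^2-z_{m+1}^2)\,\mathbb EP(Z)^2<0$, which proves the claim.

*Second*, we bound the bias from below. Let $\chi_n$ be the cumulant generating function of $Z$ given $Z\in B_n$. Given $\delta$, a retained residual has density proportional to $e^{-\delta r}\varphi(r)\mathbf 1_{B_n}(r)$. A retained error therefore has mean
$$\beta_n(\delta)=\delta+\chi_n'(-\delta)=\sum_{k=0}^{2m-1}b_{n,k}\delta^k+O(\delta^{2m}).$$
The remainder is uniform in $n$, since all tilted laws are supported on $[-M,M]$.

The coefficients $b_{n,k}$ all vanish only if the first $2m$ cumulants are those of $Z$, which the first step excludes. Probability laws on $[-M,M]$ form a weakly compact set on which cumulants are continuous. Hence $\max_k|b_{n,k}|\ge c>0$, and
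$$a_n:=\max_k|b_{n,k}|\,n^{-k/2}\ge c\,n^{-(2m-1)/2}.$$
Every subsequence therefore has a further subsequence along which $\beta_n(\delta)/a_n$ converges in law to a nonzero polynomial of a standard normal variable. Such a limit is nonzero almost surely.

*Finally*, put $k_n=N\,\mathbb P(Z\in B_n)$. Since $B_n\subset[-M,M]$, the ratio of the acceptance probability given $\delta$ to $\mathbb P(Z\in B_n)$ tends to one. Thus $K/k_n\to1$ in probability. The retained errors have conditional variance at most $M^2$, so
$$\sqrt{n+K}\,U=n\delta+K\beta_n(\delta)+O_{\mathbb P}(\sqrt K).$$
By assumption, $k_n/n\to\infty$ and $\sqrt{k_n}\,a_n\to\infty$. Hence $|U|\to\infty$ in probability. Since $\mathfrak D\ge d_{\mathrm{TV}}\{\mathrm{Law}(U),\mathcal N(0,1)\}$, we conclude that $\mathfrak D\to1$. $\square$
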